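# MULTI-TASK REINFORCEMENT LEARNING AT THE SHARED RANK WITHOUT A REPRESENTATION CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Low-rank Multi-task Bilinear class, each of $M$ tasks has Bellman errors of rank $d$, and the error features of any one hypothesis lie in a $k$-dimensional subspace common to all tasks. This subspace changes with the hypothesis and may depend on the unknown environment. We ask whether such a representation helps a learner that has no model of it, and we show that it does. After training on $\mathrm{poly}(H,d,1/\epsilon)$ sampled tasks, our algorithm reaches average suboptimality $\epsilon$ at a cost per task that is linear in $k$ and only polylogarithmic in $d$. It needs no feature classes, task diversity or Bellman completeness. The main tool is a combinatorial lemma: prescribing the *errors* of a hypothesis on a few tasks isolates a subclass that has rank about $k$ on most tasks and still solves most of them. We also show that $\Omega(Md)$ trajectories remain necessary, even for $k=1$, if the learner must return one joint hypothesis or solve every task.

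## 1 INTRODUCTION

Theories of multi-task representation learning give the learner a class of candidate representations and charge it once for choosing among them (Baxter, 2000; Maurer et al., 2016). Structural theories of reinforcement learning (RL) work differently. OLIVE (Jiang et al., 2017) and BiLin-UCB (Du et al., 2021) exploit a factorization of Bellman errors without being told anything about the factors beyond their dimension and norms.

The Low-rank Multi-task Bilinear class of Anonymous (n.d.), which we call the source paper, joins these two theories. It places the shared representation inside the factorization, as $W_{m,h}(g)=B_h(g)v_{m,h}(g)$. The representation is therefore a function of the hypothesis $g$. The source paper's algorithm fits the maps $v,B,X$ from supplied classes $\mathcal V,\mathcal B,\mathcal X$. These maps describe how each hypothesis fails in an unknown environment, so small classes containing them need not be available. This raises a question:

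*Can a learner benefit from the shared rank $k$ when it receives only the inputs of BiLin-UCB?*

The answer is yes. Let $F$ bound the number of hypotheses in the joint class $\mathcal G$ that are distinct on a single task. At fixed horizon, for large $M$, and up to logarithms, the costs of average suboptimality $\epsilon$ are as follows.

| Method | Needs $\mathcal V,\mathcal B,\mathcal X$ | Trajectories per task |
|---|---|---|
| BiLin-UCB on each task | no | $d^2\log F/\epsilon^2$ |
| Source paper, Theorem 5.3 | yes | $d\big(k+M^{-1}\log(\lvert\mathcal G\rvert\lvert\mathcal V\rvert\lvert\mathcal B\rvert\lvert\mathcal X\rvert)\big)/\epsilon^2$ |
| Theorem 5.1 | no | $k\log F/\epsilon^2$ |

A better single-task algorithm cannot give this result. Identical copies of a $d$-armed bandit have $k=1$, yet cost $\Omega(d)$ each when solved separately.

Our learner never estimates $B_h$. It finds a subclass of $\mathcal G$, possibly made entirely of hypotheses that the data have refuted, and uses different members of it on different tasks.

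**Notations.** We write $\|x\|_\Sigma^2=x^\top\Sigma x$, and $e_i$ is the $i$-th coordinate vector. The symbol $\widetilde O$ hides factors polylogarithmic in $H,d,R,1/\epsilon,1/\delta$, where $R$ is a norm bound. In bounds containing $\log F$, it also hides factors polylogarithmic in $\log F$.

**Roadmap.** Sections 2 and 3 give the model. Section 4 describes the algorithm, Section 5 states the results, and Section 6 explains the ideas. Complete proofs are in the appendices.

### 1.1 Related Work

**General function approximation.** We build on optimistic elimination for Bellman rank and Bilinear classes (Jiang et al., 2017; Du et al., 2021). Dong et al. (2020) and Liu et al. (2025) give regret bounds in these models. All of these guarantees are polynomial in the rank of the individual task.

**Multi-task bandits and RL.** Shared linear representations are studied by Yang et al. (2021) and Hu et al. (2021), and more recently by Guo & Moothedath (2026) and Duong et al. (2026). Nonlinear representations are studied by Lu et al. (2022), Cheng et al. (2022) and Agarwal et al. (2023). In these works the true representation is unknown, but the learner knows the candidates and which hypotheses each candidate allows. To our knowledge, ours is the first such guarantee when this correspondence is hidden too.

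**Tools.** Our combinatorial lemma is in the spirit of hypergraph containers (Balogh et al., 2015; Saxton & Thomason, 2015) and of conditioning to remove correlations (Raghavendra & Tan, 2012). Its extremal choice resembles the passage to a spread family in Alweiss et al. (2021). We also use sample compression (Littlestone & Warmuth, 1986), the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001), the elliptical potential (Abbasi-Yadkori et al., 2011), and Levin's method of dividing tests among accuracy scales (see Goldreich, 2014). Dong et al. (2020) previously tested Bellman errors at several scales.

## 2 PRELIMINARIES

There are $M$ episodic MDPs with horizon $H$ and fixed initial states. The total reward of every trajectory lies in $[0,1]$, and $V_m^*$ is the optimal value of task $m$. For each trajectory the learner chooses a task and a policy, and observes states, actions and rewards.

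The learner has a finite class $\mathcal G$. For every task, a hypothesis $g\in\mathcal G$ specifies functions $Q_{m,h,g}$ and $V_{m,h,g}=\max_aQ_{m,h,g}(\cdot,a)$, with $V_{m,H+1,g}=0$. It also specifies a greedy policy $\pi_{m,g}$, including how ties are broken. Let $V_m(g)$ be the initial value that $g$ predicts, and let $J_m(g)$ be the true value of $\pi_{m,g}$.

The goal is to return $\hat g_1,\dots,\hat g_M$ with

$$\frac1M\sum_{m=1}^M\big(V_m^*-J_m(\hat g_m)\big)\le\epsilon. \tag{1}$$

This is the source paper's objective with its accuracy parameter set to $M\epsilon$.

## 3 MULTI-TASK BILINEAR CLASS WITH A HIDDEN REPRESENTATION

**Definition 3.1** (Low-rank Multi-task Bilinear class; source paper). Some $g^*\in\mathcal G$ gives the optimal $Q$-functions of all tasks. There are maps $B_h:\mathcal G\to\mathbb R^{d\times k}$, $v_{m,h}:\mathcal G\to\mathbb R^k$ and $X_{m,h}:\mathcal G\to\mathbb R^d$, with $k\le d$. Put

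$$W_{m,h}(g)=B_h(g)v_{m,h}(g),\qquad E_{m,h}(f,g)=\langle W_{m,h}(g)-W_{m,h}(g^*),X_{m,h}(f)\rangle .$$

The following conditions hold.

1. Under $\pi_{m,g}$, the mean of $Q_{m,h,g}(s_h,a_h)-r_h-V_{m,h+1,g}(s_{h+1})$ has absolute value at most $|E_{m,h}(g,g)|$.
2. There are known estimation policies and discrepancies $l_{m,h,f}$. Follow $\pi_{m,f}$ up to step $h$ and then the estimation policy of $f$. The resulting step-$h$ observation $o$ satisfies $\mathbb E\,l_{m,h,f}(o,g)=E_{m,h}(f,g)$ for all $g$.

We call $E_{m,h}(f,\cdot)$ a *row*. One trajectory gives an unbiased sample of an entire row. Telescoping condition 1 gives

$$V_m(g)-J_m(g)\le\sum_h|E_{m,h}(g,g)|. \tag{2}$$

**Assumption 3.2** (Normalization). We have $|l|\le1$, $\|B_h(g)\|_{\rm op}\le1$, $\|v_{m,h}(g)\|\le1$ and $\|X_{m,h}(g)\|\le R$, where $R\ge1$.

Every bounded class takes this form after rescaling, with $\epsilon$ rescaled along with the rewards. Let $F\ge2$ bound, for each $m$, the number of distinct functions $(h,f,o)\mapsto l_{m,h,f}(o,g)$ as $g$ varies. One may always take $F=\max(2,|\mathcal G|)$, but $F$ need not grow with $M$.

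The learner knows $\mathcal G$, the discrepancies, the estimation policies and the numbers $d,k,R$. It knows nothing else about $B,v,X$. Remark 5.5 removes the knowledge of $k$.

**Example 3.3.** Let the tasks be block MDPs with $d$ latent states. In the usual factorization (Jiang et al., 2017), $X_{m,h}(f)$ is the latent-state distribution, and $W_{m,h}(g)$ lists the average Bellman errors of $g$ at the latent states. Suppose that at each step every hypothesis errs only within a set of $k$ latent states, the same set in all tasks. Then Definition 3.1 holds, with $B_h(g)$ selecting those coordinates. The sets depend on the unknown environment. Listing all possibilities gives $\log|\mathcal B|=H|\mathcal G|\log\binom dk$.

## 4 LEARNING WITHOUT A REPRESENTATION CLASS

Put $\alpha=\epsilon/27$. The other parameters are specified in Appendix A.1.

**Solving one task inside a subclass.** Algorithm 1 is optimistic elimination with a budget of $K=K_b=\widetilde O(Hb)$ rounds, where $b$ is a target rank.

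> **Algorithm 1** $\mathrm{Solve}(m,\mathcal C,b)$
>
> 1. Set $\mathcal U\leftarrow\mathcal C$.
> 2. For $\tau=1,\dots,K$, while $\mathcal U\neq\emptyset$:
>    - *Query* $f_\tau\in\arg\max_{g\in\mathcal U}V_m(g)$.
>    - For each $h\in[H]$ and level $j\in\{0,\dots,\Lambda\}$, toss $\kappa$ independent coins of bias $4^{-j}$.
>    - For each head, run a *test*. Draw $\lceil32\cdot4^j\iota/\alpha^2\rceil$ fresh samples of the row $E_{m,h}(f_\tau,\cdot)$. Delete from $\mathcal U$ every $g$ whose sample mean exceeds $\alpha2^{-j}/2$ in absolute value.
> 3. Estimate each $J_m(f_\tau)$ from $\lceil\iota/\alpha^2\rceil$ trajectories. Return the best hypothesis $\hat g$ and its estimate $\hat V$.
>
> If some level $j$ calls for more than $6KH\kappa4^{-j}$ tests in total, abort and return any member of $\mathcal C$, with $\hat V=0$.

**Records.** Given subclasses $\mathcal C_1,\dots,\mathcal C_{t-1}$, a *phase-$t$ record* is produced as follows.

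1. Draw a task $m$ uniformly, and obtain $\hat V$ from $\mathrm{Solve}(m,\mathcal G,d)$.
2. Run $\mathrm{Solve}(m,\mathcal C_{t'},k+1)$ for every $t'<t$. List the hypotheses that these calls query. There are at most $D$.
3. For each listed $f$ and each $h$, average $\lceil8\gamma^{-2}\ln(2FHD/\delta')\rceil$ fresh samples of $E_{m,h}(f,\cdot)$. Round to the nearest multiples of $\gamma$.

Let $\hat w_h(g)\in[-1,1]^D$ collect the estimates for $g$ at step $h$, padded with zeros. The record gives each hypothesis a *label* $\lambda(g)=(\hat w_h(g))_{h\in[H]}$. It also defines the *acceptable set*

$$Z=\{g:\ V_m(g)\ge\hat V-\alpha,\ \ \|\hat w_h(g)\|_\infty\le\gamma\text{ for all }h\}.$$

**Definition 4.1** (Certificates and cells). A record *certifies* $\mathcal C\subseteq\mathcal G$ if both conditions hold:

- $\mathcal C\cap Z\neq\emptyset$;
- for each $h$, all of $\hat w_h(\mathcal C)$ lies within distance $(2k+4)\sqrt D\gamma$ of one subspace of dimension at most $k+1$.

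Given records $1,\dots,n$, a *cell* is a set

$$\bigcap_{i\in I}Z_i\ \cap\bigcap_{(i,y)\in P}\{g:\lambda_i(g)=y\},\qquad |I|\le S,\quad|P|\le L. \tag{3}$$

An empty intersection means $\mathcal G$. We call the pairs $(i,y)$ *pins*. A pin may prescribe a large error.

> **Algorithm 2**
>
> 1. If $M\le n_{\rm val}$, return the outputs of $\mathrm{Solve}(m,\mathcal G,d)$ for all $m$.
> 2. For $t=1,\dots,T$, produce $n$ independent phase-$t$ records. Let $\mathcal C_t$ be a nonempty cell certified by the largest number of them.
> 3. Score each $\mathcal C_t$ by its mean return in $n_{\rm val}$ trials. A trial draws a uniform task $m$, runs $\mathrm{Solve}(m,\mathcal C_t,k+1)$, and executes the returned policy once.
> 4. Let $\hat{\mathcal C}$ have the best score. Return the outputs of $\mathrm{Solve}(m,\hat{\mathcal C},k+1)$ for all $m$.

Step 2 searches over all cells. We make no claim of computational efficiency.

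## 5 MAIN THEORY

**Theorem 5.1.** *Under Definition 3.1 and Assumption 3.2, for any $\epsilon,\delta\in(0,1)$, Algorithm 2 achieves (1) with probability at least $1-\delta$. The number of trajectories is*

$$\widetilde O\left(\Big(\frac{MH^2k}{\epsilon^2}+\frac{H^{12}d^5k^8}{\epsilon^8}\Big)\log F\right).$$

*Steps 2 and 3 sample $\widetilde O(H^5d^3k^3/\epsilon^4)$ tasks, a number independent of $M$, $F$ and $|\mathcal G|$.*

The first term is what Algorithm 1 would pay if it were handed a realizable class of rank $k$. Hiding the representation adds a one-time cost, whose exponents we have not optimized.

**Corollary 5.2.** *If transitions, rewards and estimation policies are deterministic, then $\widetilde O(MH^2k+\mathrm{poly}(H,d,1/\epsilon))$ trajectories suffice, whatever the size of $\mathcal G$.*

At fixed horizon this leading term is optimal up to logarithms. Averaging over tasks and returning different hypotheses for different tasks are both necessary.

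**Theorem 5.3.** *In each case below there is a distribution over deterministic instances with $H=R=1$ and a common known class, on which the conclusion holds for every learner using at most $q$ trajectories.*

*(a) If $d\ge k\ge16$ and $q\le Mk/16$, the expected average suboptimality is at least $1/2$.*

*(b) If $k=1$, $d\ge8$ and $q\le Md/40$, then with probability at least $1/2$ some task has suboptimality $1$.*

*(c) Let $k=1$, $d\ge8$, $M\ge5\log_2(16d)$ and $q\le Md/40$. If the learner must return the policies of one $g\in\mathcal G$, then with probability at least $1/2$ its average suboptimality exceeds $1/20$.*

Part (c) holds even when $B$ is known. Its construction uses hypothesis-specific tie-breaking. The source paper's algorithm returns one joint hypothesis, so part (c) applies to it.

When $\log F$ exceeds $d$ and small feature classes exist, the source paper's bound can be smaller than that of Theorem 5.1. Our algorithm can also use known structure.

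**Corollary 5.4.** *Suppose the learner knows a partition of $\mathcal G$ into $N'$ parts, each with at most $F_0\ge2$ distinct discrepancy functions per task. In Theorem 5.1, the first term then has $\log F_0$ in place of $\log F$, and the second is multiplied by $\log(2N')$, up to factors polylogarithmic in $\log(2N')$.*

The source paper's linear mixture example takes $\mathcal G$ to be a realizable net of parameters $(B_h,\nu_{m,h})$. Partitioning by $(B_h)_h$ gives $\log F_0=\widetilde O(Hk)$. At fixed horizon and for large $M$, the cost per task becomes $\widetilde O(k^2/\epsilon^2)$, compared with $\widetilde O(dk/\epsilon^2)$ in its Corollary 5.4.

**Remark 5.5** (Unknown $k$). Run steps 2 and 3 with guesses $1,2,4,\dots,d$, dividing $\delta$ among them. Score $\mathrm{Solve}(\cdot,\mathcal G,d)$ in the same way, and accept the first guess whose best score is at least this benchmark minus $26\alpha$. Lemmas A.1 and A.6 show that, with high probability, a guess of at most $2k$ is accepted and the accepted cell has expected suboptimality at most $35\alpha$. Taking $\alpha=\epsilon/36$ recovers Theorem 5.1.

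## 6 TECHNIQUE OVERVIEW

**An error can reveal the representation.** A natural plan is to solve some tasks and keep the consistent hypotheses. This need not reduce the rank. Take hypotheses $g_{i,\Omega}$ with $W_m(g_{i,\Omega})=e_i\mathbf 1\{m\in\Omega\}$, for $i\in[d]$ and $\Omega\subseteq[M]$, where the truth has $\Omega=\emptyset$. Here $k=1$, but the consistent hypotheses have rank $d$ on every unvisited task. In contrast, the pin $W_1(g)=e_1$ leaves a subclass of rank one. That subclass excludes $g^*$ and still contains a correct hypothesis for every task except the first.

**A few pins always suffice.** Color each hypothesis by a discretization of its representation. The learner cannot see these colors. If a subclass has high rank on a task, some label there is missing from a sizable fraction of its colors, and pinning that label removes those colors. Pinning can also destroy solutions to other tasks. Lemma A.2 balances the two effects with one potential. The resulting cell has a description whose length is independent of $|\mathcal G|$, so its certificates extend to fresh tasks.

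**Only queried rows matter.** A certificate covers only the measured rows, and finding all independent rows could take $|\mathcal G|$ queries. We therefore replay every earlier cell on each fresh training task. If a certified cell fails on a task, its run has almost certainly discovered a new direction of $X$. A task admits only $\widetilde O(Hd)$ such discoveries, so in some phase they are rare.

## 7 CONCLUSION

The shared rank of a multi-task Bilinear class can be exploited with no model of the representation. For many tasks it replaces the ambient rank in the cost per task, provided the learner may use different hypotheses on different tasks. The optimal one-time cost, the optimal dependence on $\log F$ under noise, and oracle-efficient selection of cells remain open.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

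A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, X. Zhang. Provable benefits of representational transfer in reinforcement learning. *COLT*, 2023.

R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

Anonymous. Provably efficient multi-task reinforcement learning in large state spaces. Manuscript, n.d.

J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 2015.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

Y. Cheng, S. Feng, J. Yang, H. Zhang, Y. Liang. Provable benefit of multitask representation learning in reinforcement learning. *NeurIPS*, 2022.

K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

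T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

O. Goldreich. On multiple input problems in property testing. *RANDOM*, 2014.

S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 2001.

Y. Guo, S. Moothedath. Provable multi-task reinforcement learning: A representation learning framework with low rank rewards. arXiv:2604.03891, 2026.

J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.

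R. Lu, A. Zhao, S. Du, G. Huang. Provable general function class representation learning in multitask bandits and MDPs. *NeurIPS*, 2022.

A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

D. Saxton, A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 2015.

J. Yang, W. Hu, J. Lee, S. Du. Impact of representation learning in linear bandits. *ICLR*, 2021.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Parameters

For $\gamma$ the reciprocal of a positive integer, put $\rho=2R/\gamma$. Let $K_b$ be the least positive integer with

$$2^{K_b}>(1+K_bH\rho^2/\alpha^2)^{bH}.$$

Then $H\le K_b=O(bH\log(bH\rho/\alpha))$. Define

$$\Lambda_b=\lceil\log_4(K_bH)\rceil,\quad \xi_b=\frac{\alpha2^{-\Lambda_b}}4,\quad T=\Big\lceil\frac{Hd}{\alpha}\log_2(1+R^2\gamma^{-4})\Big\rceil,\quad D=TK_{k+1}.$$

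Choose the largest such $\gamma$ satisfying

$$(2k+7)\sqrt D\,\gamma\le\xi_{k+1}. \tag{4}$$

It exists because $D$ and $1/\xi_{k+1}$ grow only polylogarithmically in $1/\gamma$. Note that (4) implies $\sqrt D\le1/\gamma$.

Labels lie in a fixed set of size at most $Y=(3/\gamma)^{HD}$. Put

$$N=\lceil3R/\gamma\rceil^{Hdk},\qquad L=\lfloor(k+2)\ln N\rfloor,\qquad S=\lfloor L\ln(eY/\alpha)/\alpha\rfloor+1.$$

Let $n$ be the least positive integer with

$$\alpha n/2\ge(S+L)\ln(n+1)+L\ln Y+\ln(4T/\delta). \tag{5}$$

Set $n_{\rm val}=\lceil\ln(8T/\delta)/(2\alpha^2)\rceil$ and $\delta'=\delta/(20nT)$. Then $S+L\le n/2$, $n_{\rm val}\le nT$ and $9\delta'\le\alpha$.

A call with target rank $b$ uses $K=K_b$, $\Lambda=\Lambda_b$ and

$$\kappa=\lceil3\ln(F(\Lambda+1)/\delta')\rceil,\qquad\iota=\ln(2KH\kappa(\Lambda+1)/\delta').$$

The resulting orders are

$$T=\widetilde O\Big(\frac{Hd}\epsilon\Big),\quad D=\widetilde O\Big(\frac{H^2dk}\epsilon\Big),\quad\gamma^{-2}=\widetilde O\Big(\frac{H^4dk^4}{\epsilon^3}\Big),\quad n=\widetilde O\Big(\frac{H^4d^2k^3}{\epsilon^3}\Big).$$

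We use two standard facts. Adding $xx^\top$ to a positive definite $\Sigma$ multiplies its determinant by $1+\|x\|^2_{\Sigma^{-1}}$. For $q$ vectors $x_i\in\mathbb R^b$ of norm at most $c$, we have $\det(I+\mu^{-1}\sum_ix_ix_i^\top)\le(1+qc^2/\mu)^b$.

### A.2 The single-task routine

**Lemma A.1.** *Fix $m$, $\mathcal C$, $\bar g\in\mathcal C$, and maps $w_h:\mathcal C\to\mathbb R^b$ with values of norm at most $\rho$. Call $f$* tame *if, for every $h$, there is a vector $x_h(f)$ of norm at most $1$ such that*

$$|E_{m,h}(f,\bar g)|\le\xi_b,\qquad |E_{m,h}(f,g)-\langle w_h(g),x_h(f)\rangle|\le\xi_b\quad\text{for all }g\in\mathcal C.$$

*With probability at least $1-4\delta'$, the call $\mathrm{Solve}(m,\mathcal C,b)$ either queries a hypothesis that is not tame, or returns $\hat g,\hat V$ with*

$$J_m(\hat g)\ge V_m(\bar g)-6\alpha,\qquad|\hat V-J_m(\hat g)|\le\alpha.$$

*It always uses $\widetilde O(H^2b\log F/\epsilon^2)$ trajectories.*

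*Proof.* The abort rule limits each level to $O(KH\kappa\iota/\alpha^2)$ trajectories, which gives the cost. We analyze the call without that rule and drop the index $m$. Each of the following four events fails with probability at most $\delta'$.

*(i) The abort threshold is never exceeded.* The number of level-$j$ tests is dominated by a binomial variable with mean $\mu_j=KH\kappa4^{-j}\ge\kappa/4$. By Chernoff's bound, it exceeds $6\mu_j$ with probability at most $2^{-6\mu_j}\le e^{-\kappa}\le\delta'/(\Lambda+1)$.

*(ii) Every estimate in step 3 has error at most $\alpha$.* This follows from Hoeffding's inequality.

*(iii) Every level-$j$ test estimates the entry of $\bar g$ to within $\alpha2^{-j}/4$.* Each test fails with probability at most $2e^{-\iota}$, and there are at most $KH\kappa(\Lambda+1)$ tests.

*(iv) For every $\tau$, every $g$ surviving at the start of round $\tau$ satisfies*

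$$\sum_{\tau'<\tau}\sum_hE_h(f_{\tau'},g)^2\le5\alpha^2. \tag{6}$$

To prove (iv), let $\psi(x)=4^{-j}$ for the least $j\in\{0,\dots,\Lambda\}$ with $|x|\ge\alpha2^{-j}$. Let $\psi(x)=0$ if there is no such $j$. A test at that level deletes a hypothesis whose entry is $x$ with probability at least $1/2$. Hence, for fixed $g\in\mathcal C$,

$$\mathbf 1\{g\text{ survives round }\tau\}\exp\Big(\frac\kappa2\sum_{\tau'\le\tau}\sum_h\psi(E_h(f_{\tau'},g))\Big)$$

is a nonnegative supermartingale starting at $1$. There are at most $F$ distinct such processes. By Ville's inequality, with probability at least $1-\delta'$ they all stay below $F/\delta'$. The double sum is then less than $1$ for every survivor. Whenever $\psi(x)<1$, we have $x^2\le4\alpha^2\psi(x)+\alpha^2/(KH)$. Summing gives (6).

Assume (i)–(iv), and assume that all queries are tame. By (iii), $\bar g$ is never deleted. So all $K$ rounds take place, and $V(f_\tau)\ge V(\bar g)$ in each.

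Put $\mu=\alpha^2/(H\rho^2)$ and $\Sigma_{\tau,h}=\mu I+\sum_{\tau'<\tau}x_h(f_{\tau'})x_h(f_{\tau'})^\top$. Some round satisfies $\sum_h\|x_h(f_\tau)\|^2_{\Sigma_{\tau,h}^{-1}}\le1$. Otherwise $\prod_h\det\Sigma_{\tau,h}$ would double $K$ times, contradicting the definition of $K_b$. In that round, (6) gives

$$\sum_h\|w_h(f_\tau)\|^2_{\Sigma_{\tau,h}}\le\alpha^2+10\alpha^2+2KH\xi_b^2\le12\alpha^2.$$

By Cauchy–Schwarz, $\sum_h|E_h(f_\tau,f_\tau)|\le\sqrt{12}\,\alpha+H\xi_b\le4\alpha$. Now (2) gives $J(f_\tau)\ge V(\bar g)-4\alpha$. By (ii), the selection in step 3 loses at most $2\alpha$. ∎

For $\mathrm{Solve}(m,\mathcal G,d)$, take $\bar g=g^*$, $w_h=R(W_{m,h}-W_{m,h}(g^*))$ and $x_h=X_{m,h}/R$. Every hypothesis is then tame.

Call a record *accurate* if $V_m^*-7\alpha\le\hat V\le V_m^*+\alpha$ and all its rounded estimates have error at most $\gamma$. By Lemma A.1 and Hoeffding's inequality, a record is accurate with probability at least $1-5\delta'$. An accurate record has $g^*\in Z$.

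### A.3 A good cell exists

The next lemma is purely combinatorial. The hidden coloring $\beta$ plays no part in the definition of a cell.

**Lemma A.2** (Pinning). *Let $\beta:\mathcal G\to[N]$ be any map, and let $p\ge2$ be an integer. For $i\in[n]$, let $\lambda_i$ map $\mathcal G$ into a set of at most $Y$ labels, and let $Z_i\subseteq\mathcal G$. Assume $\bigcap_iZ_i\neq\emptyset$. Let $L=\lfloor p\ln N\rfloor$, and let $S>L\ln(eY/\alpha)/\alpha$ be an integer.*

*Then some set $\mathcal C$ of the form (3) has both of the following properties for at least $(1-2\alpha)n$ indices $i$:*

*(a) $\mathcal C\cap Z_i\neq\emptyset$;*

*(b) any $p$ labels in $\lambda_i(\mathcal C)$ all belong to $\lambda_i(\beta^{-1}(c))$ for some single color $c$.*

*Proof.* For a sequence $P$ of pins, let $\mathcal G_P$ be the set of hypotheses satisfying all of them. Call a pin $(i,y)$ *rare* for $P$ if

$$|\beta(\mathcal G_{P+(i,y)})|\le(1-1/p)\,|\beta(\mathcal G_P)|.$$

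A *chain* is a sequence in which each pin is rare for its predecessors. A chain with $\mathcal G_P\neq\emptyset$ satisfies $N(1-1/p)^{|P|}\ge1$, so $|P|\le L$.

Let $i_1,i_2,\dots$ be independent uniform indices, and put $\Gamma=eY/\alpha$. Define

$$q_u(P)=\Pr[\mathcal G_P\cap Z_{i_1}\cap\dots\cap Z_{i_u}\neq\emptyset],\qquad\Phi(P,u)=q_u(P)\,e^{\alpha u}\,\Gamma^{|P|}.$$

Choose a chain $P$ and $u\in\{0,\dots,S\}$ that maximize $\Phi$. We have $\Phi(\emptyset,S)=e^{\alpha S}>\Gamma^L$, whereas $\Phi(\cdot,0)\le\Gamma^L$. Therefore $u\ge1$.

Consider the random cell $\mathcal C=\mathcal G_P\cap Z_{i_1}\cap\dots\cap Z_{i_{u-1}}$. It is nonempty with probability $q:=q_{u-1}(P)\ge q_u(P)>0$. Let $i$ be a further independent uniform index.

Comparing $(P,u)$ with $(P,u-1)$ gives

$$\Pr[\mathcal C\cap Z_i\neq\emptyset]=q_u(P)\ge e^{-\alpha}q\ge(1-\alpha)q.$$

Next fix a pin $(i',y)$ that is rare for $P$. Comparing $(P,u)$ with $(P+(i',y),u-1)$ gives

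$$\Pr[y\in\lambda_{i'}(\mathcal C)]=q_{u-1}(P+(i',y))\le e^\alpha q_u(P)/\Gamma\le\alpha q/Y.$$

Sum over $y$ and average over $i'$. The probability that $\lambda_i(\mathcal C)$ contains a label $y$ with $(i,y)$ rare is at most $\alpha q$.

Condition on $\mathcal C\neq\emptyset$. With probability at least $1-2\alpha$, property (a) holds and $\lambda_i(\mathcal C)$ contains no rare label. Some realization of $\mathcal C$ therefore has both features for at least $(1-2\alpha)n$ indices.

At such an index, each label in $\lambda_i(\mathcal C)$ is attained by more than a $1-1/p$ fraction of the colors in $\beta(\mathcal G_P)$. Any $p$ of these labels thus share a color, which is (b). ∎

**Lemma A.3.** *Let $\mathcal W$ be a finite set of vectors. Suppose any $b+1$ of them lie within distance $\zeta$ of a common subspace of dimension at most $b$. Then all of $\mathcal W$ lies within distance $(b+1)\zeta$ of one such subspace.*

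*Proof.* We may assume that $\mathcal W$ spans more than $b$ dimensions. Choose $w_1,\dots,w_b\in\mathcal W$ spanning a parallelepiped of maximal volume $\nu>0$, and take any other $w_0\in\mathcal W$.

The projections of $w_0,\dots,w_b$ onto their common nearby subspace are linearly dependent. Normalize the dependence so that its largest coefficient has absolute value $1$. The vector with that coefficient is then within $(b+1)\zeta$ of the span of the other $b$, and those have volume at most $\nu$. Computing the $(b+1)$-dimensional volume in two ways gives

$$\nu\cdot\mathrm{dist}(w_0,\mathrm{span}(w_1,\dots,w_b))\le(b+1)\zeta\nu.\qquad∎$$

For a record on task $m$, let $A_h\in\mathbb R^{D\times d}$ have rows $X_{m,h}(f)^\top$ for the listed $f$, padded with zeros. Write $\Delta_h(g)=W_{m,h}(g)-W_{m,h}(g^*)$, so that $\|\Delta_h(g)\|\le2$. If the record is accurate, then

$$\|\hat w_h(g)-A_h\Delta_h(g)\|\le\sqrt D\gamma\quad\text{for all }g\in\mathcal G. \tag{7}$$

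**Lemma A.4.** *If all $n$ records of a phase are accurate, some cell is certified by at least $(1-2\alpha)n$ of them.*

*Proof.* The operator-norm unit ball of $\mathbb R^{d\times k}$ has a $(\gamma/R)$-net of size at most $(3R/\gamma)^{dk}$. Let $\beta(g)=(\bar B_h)_h$ consist of net points nearest to $(B_h(g))_h$. There are at most $N$ colors.

Fix a record and a color. Every $g$ of that color satisfies $\|A_h(B_h(g)-\bar B_h)v_{m,h}(g)\|\le\sqrt D\gamma$. By (7), $\hat w_h(g)$ is within $2\sqrt D\gamma$ of

$$\mathrm{col}(A_h\bar B_h)+\mathrm{span}(A_hW_{m,h}(g^*)).$$

This subspace has dimension at most $k+1$ and depends on $g$ only through its color.

Apply Lemma A.2 with $p=k+2$, noting that $g^*$ lies in every $Z_i$. At an index satisfying (a) and (b), any $k+2$ vectors of $\hat w_h(\mathcal C)$ lie within $2\sqrt D\gamma$ of one of these subspaces. Lemma A.3 with $b=k+1$ completes the certificate. ∎

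### A.4 From certificates to policies

Let $\mathrm{err}_t(\mathcal C)$ be the probability that a fresh phase-$t$ record does not certify $\mathcal C$. This function is determined by $\mathcal C_1,\dots,\mathcal C_{t-1}$.

**Lemma A.5.** *With probability at least $1-\delta/2$, we have $\mathrm{err}_t(\mathcal C_t)\le8\alpha$ for all $t$.*

*Proof.* All $nT$ records are accurate except with probability $5nT\delta'=\delta/4$. In that case Lemma A.4 shows that at most $2\alpha n$ records of phase $t$ fail to certify $\mathcal C_t$.

Condition on the earlier phases, so that the records of phase $t$ are i.i.d. There are at most $(n+1)^{S+L}Y^L$ descriptions $(I,P)$. Fix one, and condition on the at most $n/2$ records that it names. This fixes its cell $\mathcal C$.

If $\mathrm{err}_t(\mathcal C)>8\alpha$, the number of other records that fail to certify $\mathcal C$ is binomial with mean greater than $4\alpha n$. By Chernoff's bound, it is at most $2\alpha n$ with probability at most $e^{-\alpha n/2}$. By (5), a union bound over descriptions and phases costs at most $\delta/4$. ∎

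**Lemma A.6.** *Fix cells with $\mathrm{err}_t(\mathcal C_t)\le8\alpha$ for all $t$. For some $t$, the output of $\mathrm{Solve}(m,\mathcal C_t,k+1)$ on a uniform task $m$ has expected suboptimality at most $24\alpha$.*

*Proof.* Draw one uniform task $m$, and run the $T$ calls $\mathrm{Solve}(m,\mathcal C_t,k+1)$ on it independently. Define

$$\Sigma_{t,h}=\gamma^2I+\sum_{f\text{ queried in calls }1,\dots,t-1}X_{m,h}(f)X_{m,h}(f)^\top,$$

counting queries with multiplicity. Say that call $t$ is *novel* if it queries an $f$ with $\|X_{m,h}(f)\|_{\Sigma_{t,h}^{-1}}>1$ for some $h$.

Each novel call at least doubles $\prod_h\det\Sigma_{t,h}$. There are at most $D\le\gamma^{-2}$ queries in total. The number of novel calls is therefore at most $Hd\log_2(1+R^2\gamma^{-4})\le\alpha T$. Fix a $t$ for which call $t$ is novel with probability at most $\alpha$.

Complete calls $1,\dots,t-1$ to a phase-$t$ record using fresh samples. Given $m$, this record is independent of call $t$. It also satisfies $\Sigma_{t,h}=\gamma^2I+A_h^\top A_h$.

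Suppose the record is accurate and certifies $\mathcal C_t$. Choose $\bar g\in\mathcal C_t\cap Z$, so that $V_m(\bar g)\ge V_m^*-8\alpha$. Let $\Pi_h$ be the orthogonal projection onto the certifying subspace, and put $w_h=\Pi_h\hat w_h$. These vectors have norm at most $\sqrt D\le\rho$, and we identify them isometrically with vectors in $\mathbb R^{k+1}$.

We claim that if call $t$ is not novel, every $f$ it queries is tame. Fix $h$, and put $x=X_{m,h}(f)$, $z=\Sigma_{t,h}^{-1}x$ and $c=A_hz$. Then

$$x=A_h^\top c+\gamma^2z,\qquad\|c\|^2+\gamma^2\|z\|^2=\|x\|^2_{\Sigma_{t,h}^{-1}}\le1.$$

Together with (7), this gives, for every $g$,

$$|E_{m,h}(f,g)-\langle\hat w_h(g),c\rangle|\le2\gamma+\sqrt D\gamma\le3\sqrt D\gamma.$$

Since $\bar g\in Z$, it follows that $|E_{m,h}(f,\bar g)|\le4\sqrt D\gamma$. For $g\in\mathcal C_t$, the certificate gives

$$|E_{m,h}(f,g)-\langle w_h(g),\Pi_hc\rangle|\le(2k+7)\sqrt D\gamma.$$

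By (4), the claim holds with $x_h(f)=\Pi_hc$.

Apply Lemma A.1 conditionally on the task and the record. The output has suboptimality at most $14\alpha$ unless one of four things happens: the certificate fails, the record is inaccurate, the call is novel, or the event of Lemma A.1 fails. These have total probability at most $8\alpha+5\delta'+\alpha+4\delta'\le10\alpha$. Suboptimality never exceeds $1$, so its expectation is at most $24\alpha$. ∎

**Proof of Theorem 5.1.** If $M\le n_{\rm val}$, Lemma A.1 makes every output $6\alpha$-optimal except with probability $4M\delta'\le\delta$. The cost is within the second term of the bound.

Otherwise, Lemmas A.5 and A.6 provide a cell with expected suboptimality at most $24\alpha$, except with probability $\delta/2$. By Hoeffding's inequality, all scores are within $\alpha$ of their means except with probability $\delta/4$. So $\hat{\mathcal C}$ has expected suboptimality at most $26\alpha$.

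Given $\hat{\mathcal C}$, the final $M>n_{\rm val}$ calls are independent. Their average suboptimality exceeds its mean by more than $\alpha$ with probability at most $\delta/8$. This proves (1).

Step 4 costs $\widetilde O(MH^2k\log F/\epsilon^2)$ trajectories. A record costs $\widetilde O(HD\gamma^{-2}\log F)=\widetilde O(H^7d^2k^5\log F/\epsilon^4)$, including its calls to Algorithm 1. There are $nT=\widetilde O(H^5d^3k^3/\epsilon^4)$ records, and step 3 is of lower order. ∎

**Proof of Corollary 5.2.** Repeated samples of a row or a return are identical, so each needs to be drawn only once. A call to Algorithm 1 then costs at most $K(H+1)$ trajectories, and the estimates in a record cost at most $HD$. None of $K,D,T,n,n_{\rm val}$ depends on $F$. ∎

**Proof of Corollary 5.4.** Redefine a cell as a set (3) intersected with one part. Lemma A.4 still holds, by applying Lemma A.2 inside the part containing $g^*$. Lemma A.5 holds after adding $\ln N'$ to the right side of (5). Calls on cells may use $F_0$ in the definition of $\kappa$, because the union bound in Lemma A.1 ranges only over $\mathcal C$. ∎

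## B PROOF OF THEOREM 5.3

Each task is a deterministic bandit. In (a) and (b), let $W_m(g)$ be the reward vector that $g$ predicts, let $X_m(f)$ be the coordinate vector of the arm that $f$ plays, and let $l=Q_{m,g}(a)-r$. In these two parts we count the $M$ returned arms as additional pulls.

**(a)** Each task has $k$ arms. One of them, chosen uniformly and independently, pays $1$, and the others pay $0$. Take $\mathcal G=[k]^M$, and let $B$ be a fixed coordinate embedding of $\mathbb R^k$ in $\mathbb R^d$.

On a task with fewer than $k/2$ earlier pulls, a pull finds the good arm for the first time with probability at most $2/k$. At most $2(q+M)/k$ tasks receive $k/2$ or more pulls. The expected number of solved tasks is thus at most $4(q+M)/k\le M/2$.

**(b)** Each task has $d$ arms, and exactly one uniformly chosen task–arm pair pays $1$. For the hypothesis $g=(m',a)$, we have $W_m(g)=e_a\mathbf 1\{m=m'\}$, so $k=1$. The paying pair is found with probability at most $(q+M)/(Md)<1/2$.

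**(c)** Let $h_2$ denote binary entropy. Since $h_2(0.1)<1/2$, a union bound over a random binary $\lceil M/2\rceil\times M$ matrix shows that some such matrix has every set of at most $M/10$ columns linearly independent. Let $\mathcal K$ be its row space. Any $M/10$ or fewer coordinates of a uniform word of $\mathcal K$ are independent uniform bits.

The arms are pairs $(i,u)\in[d]\times\{0,1\}$. For an unknown $\sigma\in\{0,1\}^{d\times M}$, arm $(i,u)$ of task $m$ pays $\mathbf 1\{u=\sigma_{i,m}\}$.

A hypothesis is a pair $g=(i,\theta)$, where $\theta\in\{0,1\}^{d\times M}$ has its $i$-th row in $\mathcal K$. It predicts the rewards given by $\theta$ and plays the greedy arm $(i,\theta_{i,m})$. When arm $(i',u)$ pays $r$, its discrepancy is $\mathbf 1\{i'=i\}\,|Q_{m,g}(i',u)-r|$.

If row $i^*$ of $\sigma$ lies in $\mathcal K$, then Definition 3.1 holds with $k=1$, $g^*=(i^*,\sigma)$ and

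$$B(g)=X_m(g)=e_i,\qquad v_m(g)=\mathbf 1\{\theta_{i,m}\neq\sigma_{i,m}\}.$$

Under $\mathbb P_i$, row $i$ of $\sigma$ is uniform in $\mathcal K$, and all other entries are independent uniform bits. The hard distribution is the average of $\mathbb P_1,\dots,\mathbb P_d$. Under the auxiliary law $\mathbb P_0$, all entries are independent uniform bits, and the learner is stopped after at most $q$ pulls.

Let $\mathcal A_i$ be the event that row $i$ receives at most $M/10$ pulls and the returned hypothesis has an index other than $i$. Every transcript in $\mathcal A_i$ has the same probability under $\mathbb P_i$ and $\mathbb P_0$. At most $d/4$ rows receive more than $M/10$ pulls. Hence

$$\frac1d\sum_i\mathbb P_i(\mathcal A_i)=\frac1d\sum_i\mathbb P_0(\mathcal A_i)\ge1-\frac14-\frac1d\ge\frac58.$$

Under $\mathbb P_i$, the probability that some other row of $\sigma$ is within Hamming distance $M/20$ of $\mathcal K$ is at most

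$$d\,2^{M/2+1+h_2(0.05)M-M}\le d\,2^{1-M/5}\le\frac18.$$

So with probability at least $1/2$, the returned hypothesis plays a row in which every word of $\mathcal K$ is wrong on more than $M/20$ tasks. It earns $0$ on those tasks, while their optimal value is $1$. ∎
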